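\documentclass[10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{\mathbf{rank}}}
\newcommand{\col}{\operatorname{\mathbf{col}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}\ }
\newcommand{\done}{\hspace*{\fill}$\Diamond$\medskip}

\begin{document}

\title{\Large\bf Constructibility of an Impulse Free NDS by Port to Port Wiring of Descriptor Form Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when descriptor form subsystems, with as many equations as states in total, can be assembled into a regular and impulse free networked dynamic system (NDS) by wiring alone, that is, with a permutation as the subsystem connection matrix. If all wirings are well-posed, rank tests on the individual subsystems give the answer. In general, well-posedness and impulse freeness are two rank conditions that may be attainable separately but not together. Our main result is that, for rational data, a permutation matrix $P$ giving full rank to any two matrices of the form $K-LPR$ can be found in randomized polynomial time whenever one exists. Some links may be prescribed, and the permitted links may be restricted to the support of a matrix of bounded rank. The proof rests on a polynomial time algorithm that sums a product of three such determinants over all permutations. With three rank conditions, the existence problem is NP-complete. However, if each subsystem has logarithmically many ports and no link is prescribed, existence is decidable in deterministic polynomial time for any fixed number of conditions whose coefficient matrices are block diagonal over the subsystems.
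\end{abstract}

\section{Introduction}

A descriptor model keeps the algebraic constraints of a plant alongside its dynamics. When such models are interconnected, their constraints interact. The resulting networked dynamic system (NDS) may then have impulse modes, or depend on future inputs, even if none of its subsystems does \cite{Dai}. It is therefore useful to know whether a given collection of subsystems admits any interconnection without these defects.

This problem is studied by Zhou in \cite{Zhou20}. There, impulse freeness and causality are expressed through two rank conditions, called Conditions I and II. Subsystem requirements are derived for the existence of a real subsystem connection matrix (SCM) meeting either of them, and their simultaneous satisfaction is left as a further issue. A real SCM presupposes an adjustable gain between every pair of ports. With this freedom, each rank condition amounts to the nonvanishing of a polynomial in the gains, so conditions that are attainable separately are also attainable together. Often, however, an interconnection consists only of cables or pipes, each joining one output to one input. The SCM is then a permutation matrix and no perturbation argument is available. Can an impulse free NDS still be built, and can this be decided without examining all $n!$ wirings?

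Earlier work does not seem to answer this question. Topology design for structural controllability, as in \cite{ZZ,MCJ}, treats link weights as free parameters. Maximizing the rank of a matrix with independently selectable entries, or rank one terms, takes polynomial time \cite{Geelen,IKS}. Several matrices can be completed simultaneously when the field has more elements than there are matrices \cite{HKM}, and this is NP-hard over smaller fields \cite{HKY}. The entries of a permutation matrix, however, cannot be selected independently. Randomized algorithms are known for linear matroid intersection and parity, and for their exact versions \cite{Lovasz,CGM}. In those problems the unknown is a subset, whereas a wiring condition can also depend on the cycle structure of a permutation. Averages of a single determinant over permutations are treated in \cite{MSS,HPS}. That work is close in spirit to our treatment of one condition, but does not deal with products of several determinants.

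In this paper, the case of one rank condition is first solved in closed form. When every wiring is well-posed, this shows that giving up real gains creates exactly two new obstructions to Condition I, both of which can be checked subsystem by subsystem. The main result is a randomized polynomial time algorithm for any two rank conditions. It finds a well-posed wiring satisfying Condition I, with no assumption on the subsystems other than rational data. When every wiring is well-posed, it also solves the wiring version of the simultaneous problem of \cite{Zhou20}. It contains exact linear matroid intersection over the rationals as a special case. The number two is sharp, since three conditions give an NP-complete problem. Finally, for subsystems with logarithmically many ports and no prescribed links, we obtain a deterministic polynomial time existence test that covers well-posedness and Conditions I and II together. The polynomials in the last two algorithms have high degrees, so these results classify the problems and are not offered as practical procedures.

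Section II gives the model and some preliminaries. Section III deals with a single rank condition, and Section IV with several. Section V lists some remaining questions. The longer proofs are collected in an appendix.

We write $[n]=\{1,\ldots,n\}$, and $\one$ for an all ones column vector. A multiple of $\one$ is called constant. $X_{\cI\cJ}$ is the submatrix of $X$ with row set $\cI$ and column set $\cJ$, and $\col\{\cdot\}$ stacks its arguments. The symbol $\triangle$ denotes symmetric difference, and an empty determinant equals $1$. FCR and FRR abbreviate full column rank and full row rank. In algorithmic statements all data are rational, and time is measured in bit operations.

\section{Problem Description and Some Preliminaries}

We use the model of \cite{Zhou20}, leaving out the external outputs since they play no role. Subsystem $s\in[N]$ is described by
\begin{equation*}
\begin{bmatrix}E(s)\delta(x(t,s))\\ z(t,s)\end{bmatrix}
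\!=\!\begin{bmatrix}A_{xx}(s)&\!\!A_{xv}(s)&\!\!B_x(s)\\ A_{zx}(s)&\!\!A_{zv}(s)&\!\!B_z(s)\end{bmatrix}\!\!
\begin{bmatrix}x(t,s)\\ v(t,s)\\ u(t,s)\end{bmatrix}
\end{equation*}
where $\delta$ is differentiation or the forward shift. The vectors $x$, $u$, $v$ and $z$ are the state, the external input, the internal input and the internal output. Dropping the argument $s$ gives the stacked vector or block diagonal matrix of all subsystems. The matrix $E$ is $n_e\times n_x$. Both $v$ and $z$ have $n\geq1$ scalar components, which are called input and output ports. The interconnection is $v=\Phi z$.

The NDS is well-posed if $I-\Phi A_{zv}$ is invertible. It then has the form $E\delta(x)=Ax+Bu$, with
\begin{equation}
[A\;\;B]=[A_{xx}\;\;B_x]+A_{xv}(I-\Phi A_{zv})^{-1}\Phi[A_{zx}\;\;B_z].
\label{eq:lumped}
\end{equation}
Let the columns of $U(s)$ and $V(s)$ be bases of the null spaces of $E^T(s)$ and $E(s)$. The conditions of \cite{Zhou20} are as follows.
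\begin{itemize}
\item Condition I: $U^TAV$ is of FCR.
\item Condition II: $[E\;\;B]$ is of FRR.
\end{itemize}
When $n_e=n_x$, Condition I says in continuous time exactly that the NDS is regular and impulse free. In discrete time it implies regularity and causality, and the converse holds under Condition II \cite{Dai,Zhou20}. We also allow $n_e\neq n_x$, in which case our statements concern the rank conditions themselves.

\begin{definition}
A \emph{wiring} is a permutation $\sigma$ of $[n]$. It sets $v_i=z_{\sigma(i)}$, and its SCM is denoted by $P_\sigma$. The pairs $(i,\sigma(i))$ are its \emph{links}. An \emph{exchange} swaps the values of $\sigma$ at two inputs. Given an $n\times n$ \emph{pattern matrix} $G$, a wiring is \emph{admissible} if $G_{i\sigma(i)}\neq0$ for all $i$.
\end{definition}

Several natural restrictions have patterns of low rank. The pattern $\one\one^T$ permits every wiring. If $G_{ij}$ is the difference between the indices of the subsystems owning input $i$ and output $j$, then $\rank G\leq2$, and exactly the links from a subsystem to itself are forbidden. If ports have $\ell$ physical types and only ports of equal type may be joined, a pattern of rank at most $\ell$ suffices.

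\begin{definition}
A \emph{rank condition} requires that a matrix
\begin{equation}
H(\Phi)=K-L\Phi R
\label{eq:H}
\end{equation}
be of FCR, or that it be of FRR. Assign each column of $L$ and each row of $R$ to the subsystem owning the corresponding port. The condition is \emph{separable} if the rows and columns of $H$ are also assigned to subsystems, in such a way that every nonzero entry of $K$, $L$ and $R$ has its row and its column in the same subsystem.
\end{definition}

Put $\bar A=U^TA_{xx}V$, $\bar B=U^TA_{xv}$ and $\bar C=A_{zx}V$, and denote their diagonal blocks by $\bar A(s)$, $\bar B(s)$ and $\bar C(s)$. Define $H_0(\Phi)=I-\Phi A_{zv}$ and
\begin{align*}
H_{\rm I}(\Phi)&=\begin{bmatrix}\bar A&\bar B\\0&I\end{bmatrix}-\begin{bmatrix}0\\I\end{bmatrix}\Phi\,[\bar C\;\;A_{zv}],\\
H_{\rm II}(\Phi)&=\begin{bmatrix}U^TB_x&\bar B\\0&I\end{bmatrix}-\begin{bmatrix}0\\I\end{bmatrix}\Phi\,[B_z\;\;A_{zv}].
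\end{align*}
By (\ref{eq:lumped}), the Schur complements of $H_0(\Phi)$ in these matrices are $U^TAV$ and $U^TB$. Moreover, $[E\;\;B]$ is of FRR exactly when $U^TB$ is. This gives the following observation from \cite{Zhou20}, in which all three rank conditions are separable.

\begin{lemma}\label{lem:schur}
The NDS is well-posed if and only if $H_0(\Phi)$ is of FCR. In that case, Condition I holds if and only if $H_{\rm I}(\Phi)$ is of FCR, and Condition II holds if and only if $H_{\rm II}(\Phi)$ is of FRR.
\end{lemma}

We also need the Schwartz--Zippel lemma \cite{Schwartz}.

\begin{lemma}\label{lem:sz}
Let a nonzero real polynomial have total degree at most $D\geq1$. If its variables are drawn independently and uniformly from $[2D]$, then its value is nonzero with probability at least $1/2$.
\end{lemma}

\section{Constructibility under One Rank Condition}

For a $p\times q$ matrix of the form (\ref{eq:H}), define
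\begin{align*}
\mathcal N_r&=\{x\;|\;H(I)x=0,\ Rx\text{ is constant}\},\\
\mathcal N_l&=\{y\;|\;y^TH(I)=0,\ L^Ty\text{ is constant}\}.
\end{align*}
Permutations fix constant vectors, so no wiring can remove these null vectors. They turn out to be the only limit on the rank.

\begin{lemma}\label{lem:max}
The maximum of $\rank H(P_\sigma)$ over all wirings is
\[
\rho=\min\{q-\dim\mathcal N_r,\;p-\dim\mathcal N_l\}.
\]
Starting from any wiring $\sigma$, the least number of exchanges that reaches rank $\rho$ is $\rho-\rank H(P_\sigma)$. Such exchanges can be found in polynomial time.
\end{lemma}

The proof is in the appendix. To apply the lemma to $H_{\rm I}$, call subsystem $s$ \emph{uniform} if some vector $w$ satisfies
\[
\bar A(s)w+\bar B(s)\one=0,\qquad \bar C(s)w+A_{zv}(s)\one=\one .
\]
Call it \emph{conservative} if some vector $\lambda$ satisfies
\[
\lambda^T[\bar A(s)\;\;\bar B(s)]=[\one^T\bar C(s)\;\;\;\one^TA_{zv}(s)-\one^T].
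\]
Thus the algebraic part of a uniform subsystem can carry the same nonzero value at all its ports. That of a conservative subsystem forces the sum of the outputs to equal the sum of the inputs, as in a pipe junction. Let $d(s)$ be the dimension of the left null space of $[\bar A(s)\;\;\bar B(s)]$. Let $\varepsilon=1$ if all subsystems are conservative, and $\varepsilon=0$ otherwise.

\begin{theorem}\label{thm:one}
Assume that every wiring is well-posed, as is the case when each $A_{zv}(s)$ has spectral norm below $1$. Then some wiring satisfies Condition I if and only if
\begin{enumerate}
\item $\col\{\bar A(s),\bar C(s)\}$ is of FCR for every $s$;
\item at least one subsystem is not uniform; and
\item $\varepsilon+\sum_{s}d(s)\leq n_e-n_x$.
\end{enumerate}
When these hold, the least number of exchanges that makes a given wiring satisfy Condition I is the dimension of the null space of its matrix $U^TAV$.
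\end{theorem}

\pf{Proof}
For $H=H_{\rm I}$, the space $\mathcal N_r$ consists of the vectors $\col\{w,\tau\one\}$ with
\[
\bar Aw+\tau\bar B\one=0,\qquad \bar Cw+\tau A_{zv}\one=\tau\one .
\]
For fixed $\tau$, these equations split over the subsystems. A nonzero solution with $\tau=0$ exists exactly when 1) fails, and a solution with $\tau\neq0$ exists exactly when 2) fails.

Likewise, $\mathcal N_l$ consists of the vectors $\col\{\lambda,\tau\one\}$ with
\[
\lambda^T[\bar A\;\;\bar B]=\tau[\one^T\bar C\;\;\;\one^TA_{zv}-\one^T].
\]
Those with $\tau=0$ form a space of dimension $\sum_sd(s)$, and $\tau\neq0$ is possible exactly when $\varepsilon=1$. Hence $\dim\mathcal N_l=\varepsilon+\sum_sd(s)$.

Since $p-q=n_e-n_x$, the equality $\rho=q$ is equivalent to 1)--3). The null spaces of $H_{\rm I}(P_\sigma)$ and its Schur complement $U^TAV$ have equal dimensions, so Lemmas \ref{lem:schur} and \ref{lem:max} give both claims.\done

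For comparison, the maximal rank of (\ref{eq:H}) over all real $\Phi$ is well known to be $\min\{\rank[K\;\;L],\rank\col\{K,R\}\}$. With real gains, the criterion is therefore 1) together with $\sum_sd(s)\leq n_e-n_x$. So when $n_e=n_x$ and all wirings are well-posed, wiring is as powerful as real gains, unless all subsystems are uniform or all are conservative.

Requirement 1) is equivalent to the one in Theorem 3 of \cite{Zhou20}. The dimension inequality is missing there, but it cannot be dropped. The scalar subsystem with $A_{zx}=1$ and all other coefficients zero meets 1), while $E=A=0$ for every $\Phi$. That theorem is not used in this paper.

\section{Constructibility under Several Rank Conditions}

Without its well-posedness assumption, Theorem \ref{thm:one} fails for a global reason. For a permutation matrix $P$, we have
\begin{equation}
\det(I-P+\one\one^T)\neq0\iff P\text{ is an $n$-cycle}.
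\label{eq:cycle}
\end{equation}
Indeed, left multiplication by $\one^T$ shows that the null vectors of this matrix are those with $\one^Tx=0$ and $Px=x$. Now take a permutation matrix $Q$ and the subsystem
\[
0=v-x,\qquad z=(Q-I)x+(I-\one\one^T)v .
\]
Here $H_0(P)=I-P+\one\one^T$, and $H_{\rm I}(P)$ is invertible exactly when $I-PQ+\one\one^T$ is. The two conditions ask that $P$ and $PQ$ be $n$-cycles. Each is met by some wiring, and both are met by $\Phi=0$. But if $Q$ is odd, no wiring meets both.

Let $f_1(\sigma)$ and $f_2(\sigma)$ be two determinants that must be nonzero. The obvious test quantity $\sum_\sigma f_1^2f_2^2$ involves four determinants. Our algorithm relies on two facts: three determinants suffice, and three determinants can be summed.

For $\cI,\cJ\subseteq[n]$, let $\chi_{\cI\cJ}(\sigma)$ be $1$ if $\sigma(\cI)=\cJ$ and $0$ otherwise. Let $m_{\cI\cJ}(\sigma)=\det(P_\sigma)_{\cI\cJ}$, which is taken to be $0$ when $|\cI|\neq|\cJ|$. Note that $|m_{\cI\cJ}|=\chi_{\cI\cJ}$.

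\begin{lemma}\label{lem:minor}
For all $\cI,\cJ,\cI',\cJ'\subseteq[n]$,
\[
m_{\cI\cJ}\,m_{\cI'\cJ'}=\pm\,\chi_{\cI\cJ}\;m_{\cI\triangle\cI',\,\cJ\triangle\cJ'},
\]
with a sign that does not depend on $\sigma$.
\end{lemma}

\pf{Proof}
Both sides equal $\pm1$ when $\sigma(\cI)=\cJ$ and $\sigma(\cI')=\cJ'$, and both vanish otherwise. Membership in $\cI$ and in $\cI'$ divides the inputs into four classes. Any two wirings in the common support are connected by exchanges within these classes. Such an exchange swaps two rows of $P_\sigma$. It reverses the sign of either side exactly when the class lies in precisely one of $\cI$ and $\cI'$. The ratio of the two sides is therefore constant on the support.\done

\begin{theorem}\label{thm:sum}
Fix $\ell$. Given an $n\times n$ matrix $W$ of rank at most $\ell$ and three square matrices $H_1,H_2,H_3$ of the form (\ref{eq:H}), the number
\begin{equation}
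\sum_\sigma\ \prod_{i=1}^nW_{i\sigma(i)}\ \prod_{k=1}^3\det H_k(P_\sigma)
\label{eq:sum}
\end{equation}
can be computed in deterministic polynomial time.
\end{theorem}

Without the determinants, this is Barvinok's theorem on permanents of bounded rank \cite{Barvinok}. The proof in the appendix extends his expansion to anticommuting variables. It then uses the fact that every even element in three such variables is of Pfaffian type, which is familiar from Valiant's matchgates \cite{Valiant}. The mixing of commuting and anticommuting labels, which also underlies Lemma \ref{lem:minor}, was suggested by the hook duality of Berele and Regev \cite{BR}.

Combining the two facts gives the main result.

\begin{theorem}\label{thm:two}
Fix $\ell$. Let two rank conditions, a pattern matrix of rank at most $\ell$, and a possibly empty set of prescribed links be given. Call a wiring a solution if it is admissible, contains the prescribed links and meets both conditions. There is a randomized polynomial time algorithm that either returns a solution or reports failure. If a solution exists, it returns one with probability at least $1/2$.
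\end{theorem}

The proof is in the appendix. Repetition makes the failure probability exponentially small. Lemma \ref{lem:schur} now gives the following.

\begin{corollary}\label{cor:nds}
Under the link restrictions of Theorem \ref{thm:two}, each of the following can be found in randomized polynomial time whenever it exists:
\begin{itemize}
\item a well-posed wiring satisfying Condition I, which for $n_e=n_x$ means a well-posed, regular and impulse free NDS;
\item a well-posed wiring satisfying Condition II;
\item a wiring satisfying both Conditions I and II, provided that every wiring is well-posed.
\end{itemize}
\end{corollary}

Fan-out and unequal port numbers can also be handled. Suppose that there are $n_v$ inputs and $n_z$ outputs, and that each input may copy any one output. The resulting SCMs are exactly the matrices $[I_{n_v}\;\;0]\,P\,\col\{I_{n_z},\ldots,I_{n_z}\}$, with $P$ a permutation matrix of order $n_vn_z$. The outer factors can be absorbed into $L$ and $R$, after which Lemma \ref{lem:max} and Theorem \ref{thm:two} apply.

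To see the relation with matroids, take $r\times n$ matrices $X_1$ and $X_2$, and put $F=\col\{I_r,0\}$. Then $X_1P_\sigma F$ and $X_2P_\sigma F$ are both invertible exactly when $\sigma^{-1}([r])$ is a common column basis. Using two port types fixes the number of basis elements in a given subset. This recovers the exact intersection problem of \cite{CGM} with weights $0$ and $1$.

The next theorem shows that a third condition, or a pattern of unbounded rank, makes the problem intractable.

\begin{theorem}\label{thm:hard}
The following problems are NP-complete, even when $n_e=n_x$.
\begin{enumerate}
\item Given three operating modes of the subsystems, with common ports and $A_{zv}=0$, decide whether one wiring satisfies Condition I in all three modes.
\item Given subsystems and prescribed links, decide whether a well-posed wiring containing these links satisfies Conditions I and II.
\item Given subsystems with $A_{zv}=0$ and a pattern matrix of unrestricted rank, decide whether an admissible wiring satisfies Condition I.
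\end{enumerate}
\end{theorem}

The reductions in the appendix use a subsystem with many ports. A large scale NDS more typically consists of many small subsystems, and then more conditions can be accommodated.

\begin{theorem}\label{thm:small}
Fix $\kappa$ and $\ell$. Assume that each subsystem has at most $b$ ports and that no link is prescribed. Given $\kappa$ separable rank conditions and a pattern matrix of rank at most $\ell$, the existence of an admissible wiring meeting all the conditions can be decided deterministically, in time $4^{\kappa b}$ times a polynomial in the input size.
\end{theorem}

In particular, when $b=O(\log n)$, it can be decided in polynomial time whether some wiring is well-posed and satisfies Conditions I and II. This needs no restriction on $A_{zv}$ or on the state dimensions, and links from a subsystem to itself may be forbidden.

\section{Concluding Remarks}

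For interconnection by wiring, the number of rank conditions determines the difficulty. One condition has a closed form answer, two can be met in randomized polynomial time, and three lead to an NP-complete problem. Constructing a well-posed and impulse free NDS with $n_e=n_x$ involves two conditions, and so lies on the tractable side.

Several questions remain. We do not know whether Theorem \ref{thm:two} has a deterministic or a low degree version. Theorem \ref{thm:small} decides existence but does not produce a wiring. Finally, we have not determined the complexity of achieving well-posedness and Conditions I and II together when no link is prescribed, the subsystems have many ports, and some wirings are ill-posed.

\renewcommand{\theequation}{a.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proofs of the Technical Results}

\pf{Proof of Lemma \ref{lem:max}}
Let $P$ be any permutation matrix. If $Rx$ is constant, then $H(P)x=H(I)x$. Hence $\mathcal N_r$ is exactly the set of null vectors $x$ of $H(P)$ for which $Rx$ is constant. The analogous statement holds for $\mathcal N_l$. Thus $\rank H(P)\leq\rho$.

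An exchange at inputs $i$ and $i'$ replaces $P$ by $(I-ee^T)P$, where $e$ is the difference of the $i$-th and $i'$-th unit vectors. It adds $(Le)(e^TPR)$ to $H(P)$, so it changes the rank by at most one. It remains to show that some exchange raises the rank whenever $\rank H(P)<\rho$.

In that case, both null spaces of $H(P)$ are strictly larger than $\mathcal N_r$ and $\mathcal N_l$. So there are $x$ and $y$ with $H(P)x=0$ and $y^TH(P)=0$, such that neither $\alpha=PRx$ nor $\beta=L^Ty$ is constant.

Some pair of indices has both $\alpha_i\neq\alpha_{i'}$ and $\beta_i\neq\beta_{i'}$. To see this, start with a pair satisfying $\alpha_i\neq\alpha_{i'}$. If $\beta_i=\beta_{i'}$, take $i''$ with $\beta_{i''}\neq\beta_i$. Then $\alpha_{i''}$ differs from at least one of $\alpha_i$ and $\alpha_{i'}$, which gives the pair.

For this pair, $y^TLe\neq0$ and $e^TPRx\neq0$. Therefore $Le$ lies outside the column space of $H(P)$, and $e^TPR$ lies outside its row space. Adding their product raises the rank by one. A suitable exchange is found by trying all pairs.\done

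The proofs of Theorems \ref{thm:sum} and \ref{thm:small} use the exterior algebra over the rationals with generators $\theta_1,\bar\theta_1,\ldots,\theta_m,\bar\theta_m$. Its homogeneous elements of degrees one and two are called linear and quadratic. Even elements commute with everything, odd elements anticommute, and a linear element has square zero. Write $\int X$ for the coefficient of $\theta_1\bar\theta_1\cdots\theta_m\bar\theta_m$ in $X$.

For a square matrix $M$ and a quadratic element $\omega$, the following identities are standard \cite[Appendix A]{CSS}:
\begin{equation}
\int e^{\theta^TM\bar\theta}=\det M,\qquad \int e^{\omega}=\operatorname{Pf}\Omega .
\label{eq:gauss}
\end{equation}
Here $\Omega$ is the skew symmetric matrix whose $(a,a')$ entry, for $a<a'$, is the coefficient in $\omega$ of the product of the $a$-th and $a'$-th generators. The Pfaffian of a rational matrix can be computed in polynomial time \cite{MSV}.

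\begin{lemma}\label{lem:pf}
Let $\omega_0,\ldots,\omega_r$ be quadratic, with $\omega_a^2=0$ for $a\geq1$, and let $\gamma_1,\ldots,\gamma_r$ be rational. Then $\int e^{\omega_0}\prod_{a=1}^r(\gamma_a+\omega_a)$ can be computed in polynomial time. This remains true if the integrand is multiplied by a given product of linear elements.
\end{lemma}

\pf{Proof}
Replace each $\gamma_a$ by $\gamma_a+\tau$. The integral becomes a polynomial in $\tau$ of degree at most $r$. If no $\gamma_a+\tau$ vanishes, then, because $\omega_a^2=0$, its value is
\[
\prod_{a=1}^r(\gamma_a+\tau)\int\exp\Big(\omega_0+\sum_{a=1}^r\frac{\omega_a}{\gamma_a+\tau}\Big),
\]
which requires one Pfaffian. At least $r+1$ values $\tau\in[2r+1]$ qualify, and interpolation gives the value at $\tau=0$.

An odd number of additional linear factors makes the integral zero. An even number can be grouped into consecutive pairs, and each pair is a further factor $0+\omega$ with $\omega^2=0$.\done

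Now fix $c\geq1$, and let linear elements $\xi_{ki}$ and $\eta_{kj}$ be given for $k\in[c]$ and $i,j\in[n]$. They need not be independent. A \emph{port factor} at input $i$ is either a linear combination of even products of $\xi_{1i},\ldots,\xi_{ci}$, the empty product included, or a scalar multiple of one odd product of them. Port factors at output $j$ are defined in the same way from $\eta_{1j},\ldots,\eta_{cj}$.

\begin{lemma}\label{lem:expand}
Fix $c$ and $\ell$, and let $\rank W\leq\ell$. In polynomial time, the element
\begin{equation}
S=\sum_\sigma\prod_{i=1}^n\Big[W_{i\sigma(i)}\prod_{k=1}^c\big(1+\xi_{ki}\eta_{k\sigma(i)}\big)\Big]
\label{eq:S}
\end{equation}
can be written as a rational linear combination of polynomially many products, each consisting of one port factor for each of the $2n$ ports.
\end{lemma}

\pf{Proof}
Compute a factorization $W_{ij}=\sum_{e=1}^\ell W'_{ie}W''_{ej}$. A label is a pair $\alpha=(e,\{k_1<\cdots<k_r\})$ of an index in $[\ell]$ and a subset of $[c]$. It is called even or odd according to $r$. There are $h=\ell2^{c-1}$ labels of each parity, and $h$ is a constant. Put
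\[
p_\alpha(i)=W'_{ie}\,\xi_{k_1i}\cdots\xi_{k_ri},\quad
q_\alpha(j)=W''_{ej}\,\eta_{k_rj}\cdots\eta_{k_1j}.
\]
Because of the reversed order in $q_\alpha$, we have
\[
W_{ij}\prod_{k=1}^c(1+\xi_{ki}\eta_{kj})=\sum_\alpha p_\alpha(i)q_\alpha(j).
\]
Consequently,
\begin{equation}
S=\sum_{\alpha_1,\ldots,\alpha_n}\ \sum_\sigma\ \prod_{i=1}^np_{\alpha_i}(i)\,q_{\alpha_i}(\sigma(i)).
\label{eq:labels}
\end{equation}
Each product $p_\alpha(i)q_\alpha(j)$ is even, so these products may be reordered freely.

Suppose that two inputs $i\neq i'$ have the same odd label $\alpha$. Swapping two factors in a product of odd elements changes its sign. Hence
\[
p_\alpha(i)q_\alpha(j)p_\alpha(i')q_\alpha(j')=-p_\alpha(i)q_\alpha(j')p_\alpha(i')q_\alpha(j).
\]
The exchange at $i$ and $i'$ thus cancels the terms of the inner sum of (\ref{eq:labels}) in pairs. Only labelings that use each odd label at most once remain.

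Group the remaining terms by specifying, for each odd label, whether it occurs and on which link. There are at most $(n^2+1)^h$ groups. Fix one, and let $\cI$ and $\cJ$ be the sets of inputs and outputs outside the specified links. The sum over this group is the product of the odd port factors on those links, multiplied by
\begin{equation}
\sum_{\pi}\ \prod_{i\in\cI}\ \sum_{\alpha\text{ even}}p_\alpha(i)q_\alpha(\pi(i)),
\label{eq:even}
\end{equation}
where $\pi$ runs over the bijections from $\cI$ to $\cJ$.

All elements in (\ref{eq:even}) commute, so we can proceed as in \cite{Barvinok}. Introduce a scalar variable $\zeta_\alpha$ for each even label, and write
\begin{align*}
\prod_{i\in\cI}\ \sum_{\alpha\text{ even}}\zeta_\alpha p_\alpha(i)&=\sum_\nu\mathcal P_\nu\,\zeta^\nu,\\
\prod_{j\in\cJ}\ \sum_{\alpha\text{ even}}\zeta_\alpha q_\alpha(j)&=\sum_\nu\mathcal Q_\nu\,\zeta^\nu .
\end{align*}
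Consider a labeling of $\cI$ and a labeling of $\cJ$. The number of bijections that preserve the labels is $\prod_\alpha\nu_\alpha!$ if both labelings have the same multiplicity vector $\nu$, and is zero otherwise. So (\ref{eq:even}) equals
\[
\sum_\nu\Big(\prod_\alpha\nu_\alpha!\Big)\mathcal P_\nu\mathcal Q_\nu,
\]
which has at most $(n+1)^h$ terms.

The two polynomials in $\zeta$ have degree at most $n$ in each variable. By interpolation, each of their coefficients is a rational linear combination of their values on $\{0,\ldots,n\}^h$. The weights are products of $h$ entries of an inverse Vandermonde matrix, and so are computable in polynomial time. Each of these values is a product of even port factors, one for each port in $\cI$ or in $\cJ$, respectively. Substituting these combinations proves the lemma.\done

\pf{Proof of Theorem \ref{thm:sum}}
Write $H_k(\Phi)=K_k-L_k\Phi R_k$, and give each $k$ its own vectors of generators $\theta^{(k)}$ and $\bar\theta^{(k)}$. Put
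\[
\xi_{ki}=-(L_k^T\theta^{(k)})_i,\qquad \eta_{kj}=(R_k\bar\theta^{(k)})_j,
\]
and $\omega_0=\sum_k\theta^{(k)T}K_k\bar\theta^{(k)}$. Then
\[
\sum_k\theta^{(k)T}H_k(P_\sigma)\bar\theta^{(k)}=\omega_0+\sum_{k,i}\xi_{ki}\eta_{k\sigma(i)}.
\]
Apply (\ref{eq:gauss}) to the block diagonal matrix formed by the three $H_k(P_\sigma)$, and use $e^{\xi\eta}=1+\xi\eta$ for linear $\xi$ and $\eta$. This shows that (\ref{eq:sum}) equals $\int e^{\omega_0}S$, with $S$ as in (\ref{eq:S}) and $c=3$. By Lemma \ref{lem:expand}, it suffices to integrate $e^{\omega_0}$ times a product of port factors.

An even port factor has the form $\gamma+\omega$, where $\omega$ is a combination of the pairwise products of three linear elements. Any two of these pairwise products share a linear factor, so $\omega^2=0$. This is the only step that needs $c\leq3$. The odd port factors together form a scalar multiple of a product of linear elements. Lemma \ref{lem:pf} therefore applies.\done

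\pf{Proof of Theorem \ref{thm:two}}
Fixing a link $(i,j)$ turns $K-LPR$ into $K'-L'P'R'$. Here $K'$ is $K$ minus the product of column $i$ of $L$ and row $j$ of $R$. The matrices $L'$ and $R'$ lack that column and that row, and $P'$ is a permutation matrix of order $n-1$. Deleting row $i$ and column $j$ of $G$ does not increase its rank. So, after checking that the prescribed links are permitted and use distinct ports, we may eliminate them. If no port remains, the conditions are checked directly.

We first construct an existence test. For $k=1,2$, let the $k$-th condition concern a $p_k\times q_k$ matrix $H_k$, and let $Y_k$ be a $q_k\times p_k$ matrix of variables. Put $f_k(\sigma)=\det(Y_kH_k(P_\sigma))$ for an FCR condition, and $f_k(\sigma)=\det(H_k(P_\sigma)Y_k)$ for an FRR condition. If $\sigma$ violates the condition, then $f_k(\sigma)=0$ for all $Y_k$. If $\sigma$ meets it, then $f_k(\sigma)\neq0$ for $Y_k=H_k^T(P_\sigma)$.

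Let $g(\sigma)=\prod_iG_{i\sigma(i)}^2$. With further variables $\phi_i$, $\psi_j$ and an $n\times n$ matrix $Z$ of variables, define the polynomial
\begin{align}
T=\sum_\sigma\ &g(\sigma)f_1(\sigma)f_2(\sigma)\det(I+ZP_\sigma)\nonumber\\
&\times\prod_{i=1}^n(1+\phi_i\psi_{\sigma(i)}).
\label{eq:T}
\end{align}
We claim that $T$ is a nonzero polynomial exactly when a solution exists. If there is no solution, every term of (\ref{eq:T}) vanishes.

Conversely, let $\sigma_0$ be a solution, and suppose that $T$ is the zero polynomial. Fix $Y_k=H_k^T(P_{\sigma_0})$ and put $f=f_1f_2$. Expansion into principal minors and the Cauchy--Binet formula give
\[
\det(I+ZP_\sigma)=\sum_{|\cI'|=|\cJ'|}\det(Z_{\cJ'\cI'})\,m_{\cI'\cJ'}(\sigma).
\]
In addition,
\[
\prod_i(1+\phi_i\psi_{\sigma(i)})=\sum_{\cI,\cJ}\chi_{\cI\cJ}(\sigma)\prod_{i\in\cI}\phi_i\prod_{j\in\cJ}\psi_j .
\]
The polynomials $\det(Z_{\cJ'\cI'})\prod_{i\in\cI}\phi_i\prod_{j\in\cJ}\psi_j$ are linearly independent, since no two of them share a monomial. Hence
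\begin{equation}
\sum_\sigma g(\sigma)f(\sigma)\,\chi_{\cI\cJ}(\sigma)\,m_{\cI'\cJ'}(\sigma)=0
\label{eq:orth}
\end{equation}
for all $\cI,\cJ,\cI',\cJ'$.

Each $f_k$ is the determinant of a square matrix of the form (\ref{eq:H}). By the Laplace expansion of the determinant of a sum, followed by the Cauchy--Binet formula, it is a real linear combination of the functions $m_{\cI\cJ}$. By Lemma \ref{lem:minor}, $f$ is then a real linear combination of the functions $\chi_{\cI\cJ}m_{\cI'\cJ'}$. Thus (\ref{eq:orth}) yields $\sum_\sigma g(\sigma)f(\sigma)^2=0$. But all terms of this sum are nonnegative, and the term of $\sigma_0$ is positive. This contradiction proves the claim.

For numerical values of the variables, (\ref{eq:T}) has the form (\ref{eq:sum}) with $W_{ij}=G_{ij}^2(1+\phi_i\psi_j)$. Rank is submultiplicative under entrywise products, so $\rank W\leq2\ell^2$. Theorem \ref{thm:sum} therefore evaluates $T$ in polynomial time. Its degree is at most $D=3n+p_1+q_1+p_2+q_2$. We evaluate $T$ at a random point as in Lemma \ref{lem:sz}, and accept if the value is nonzero. This test never accepts an unsolvable instance, and accepts a solvable one with probability at least $1/2$.

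To construct a solution, take an unconnected input $i$. For each unconnected output $j$ with $G_{ij}\neq0$, fix the link $(i,j)$ tentatively and test the reduced instance $\lceil\log_2(2n)\rceil$ times. Keep a link for which some test accepts and continue, or report failure if there is none. A kept link always leaves a solvable instance, so a completed wiring is a solution. For a solvable instance, each of the at most $n$ stages fails with probability at most $1/(2n)$. The success probability is therefore at least $1/2$.\done

\pf{Proof of Theorem \ref{thm:hard}}
A proposed wiring can be verified by rank computations, so all three problems belong to NP. In the constructions below $E=0$, so Conditions I and II say that $A$ is invertible and that $B$ is of FRR.

Take a loopless digraph with vertices $0,\ldots,r$ and $m\geq r\geq1$ arcs. Deciding whether it has a Hamiltonian path from $0$ to $r$ is NP-complete \cite{GJ}. Define three $r\times m$ matrices whose columns are indexed by the arcs.
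\begin{itemize}
\item $X_0$ is the signed incidence matrix without the row of vertex $0$.
\item $X_1$ has rows $0,\ldots,r-1$. An entry is $1$ if the arc leaves the vertex, and $0$ otherwise.
\item $X_2$ has rows $1,\ldots,r$. An entry is $1$ if the arc enters the vertex, and $0$ otherwise.
\end{itemize}
A set of $r$ arcs gives an invertible submatrix of $X_0$ exactly when it is a spanning tree of the underlying graph. It does so for $X_1$ exactly when one of its arcs leaves each vertex other than $r$, and for $X_2$ exactly when one enters each vertex other than $0$. Together, these properties characterize the required paths.

Put $F=\col\{I_r,0\}$ and $M_k=X_kPF$, where $P$ is a permutation matrix of order $m$. As $P$ varies, $PF$ selects every ordered list of $r$ distinct columns. So the path exists if and only if some $P$ makes $M_0$, $M_1$ and $M_2$ all invertible.

For 1), let mode $k\in\{0,1,2\}$ be the subsystem $0=X_kv$, $z=Fx$. Its lumped matrix $A$ is $M_k$, which proves hardness.

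For 2), take $x_1,x_2,u_1,u_2,v_b,z_b$ of dimension $r$ and $v_a,z_a$ of dimension $m$. Consider the subsystem
\begin{align*}
0&=X_1v_a+u_1,& z_a&=Fv_b,\\
0&=X_2v_a+x_2,& z_b&=v_b-X_0v_a+x_1+u_2 .
\end{align*}
Prescribe the links $v_b=z_b$. The remaining links have the form $v_a=Pz_a$, and the port equations reduce to $M_0v_b=x_1+u_2$. The NDS is thus well-posed exactly when $M_0$ is invertible. In that case,
\[
A=\begin{bmatrix}M_1M_0^{-1}&0\\ M_2M_0^{-1}&I\end{bmatrix},\qquad
B=\begin{bmatrix}I&M_1M_0^{-1}\\0&M_2M_0^{-1}\end{bmatrix}.
\]
Conditions I and II then say respectively that $M_1$ and $M_2$ are invertible.

For 3), take the subsystem $0=(I+\one\one^T)x-v$, $z=x$, and let $G$ be the adjacency matrix of a digraph. Then $A=I-P+\one\one^T$. By (\ref{eq:cycle}), the admissible wirings satisfying Condition I are the Hamiltonian cycles of the digraph, whose existence is NP-complete to decide \cite{GJ}.\done

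\pf{Proof of Theorem \ref{thm:small}}
For a condition on $H=K-L\Phi R$, define
\[
\hat H=\begin{bmatrix}I&H\\-H^T&0\end{bmatrix}\quad\text{or}\quad
\hat H=\begin{bmatrix}0&H\\-H^T&I\end{bmatrix}
\]
according to whether FCR or FRR is required. Its determinant is $\det(H^TH)$ or $\det(HH^T)$, respectively. This is positive if the condition holds and zero otherwise. Hence the required wiring exists if and only if
\[
\Gamma=\sum_\sigma\prod_{i=1}^nG_{i\sigma(i)}^2\prod_{k=1}^\kappa\det\hat H_k(P_\sigma)>0 .
\]

For each condition, take new generators $\theta=\col\{\theta',\theta''\}$ and $\bar\theta=\col\{\bar\theta',\bar\theta''\}$, partitioned like $\hat H$. The part of $\theta^T\hat H(P_\sigma)\bar\theta$ that involves $P_\sigma$ is
\[
\sum_i\Big[(-L^T\theta')_i(R\bar\theta'')_{\sigma(i)}+(-L^T\bar\theta')_i(R\theta'')_{\sigma(i)}\Big].
\]
Let $\omega_0$ be the sum of the remaining parts over all conditions. By (\ref{eq:gauss}), $\Gamma=\int e^{\omega_0}S$, where $S$ has the form (\ref{eq:S}) with $c=2\kappa$ and $W_{ij}=G_{ij}^2$. Since $\rank W\leq\ell^2$, Lemma \ref{lem:expand} reduces $\Gamma$ to polynomially many integrals of $e^{\omega_0}$ times a product of port factors.

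Each pair of generators $\theta_a,\bar\theta_a$ corresponds to a row or a column of some $H_k$, and hence belongs to a subsystem. By separability, $\omega_0=\sum_s\omega_0(s)$, where $\omega_0(s)$ involves only the generators of subsystem $s$. For the same reason, each port factor involves only the generators of the subsystem that owns the port.

Every port factor is even or odd, so collecting the factors by subsystem introduces only a known sign. The monomial that defines $\int$ is a product of the commuting pairs $\theta_a\bar\theta_a$. Therefore the integral factors into one integral for each subsystem, taken over its own generators.

The integrand for subsystem $s$ is $e^{\omega_0(s)}$ times at most $b$ port factors, each having at most $4^\kappa$ terms. Expanding gives at most $4^{\kappa b}$ products of linear elements. Lemma \ref{lem:pf} integrates each of them against $e^{\omega_0(s)}$ in polynomial time. This computes $\Gamma$ exactly within the stated bound.\done

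\end{document}
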